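# Defending Expanders in the Dynamic Defender-Attacker Blotto Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much resource the Defender needs in the dynamic Defender-Attacker Blotto game when the environment is well connected. Throughout, graphs are strongly connected and have a self-loop at every node. We show that if the critical resource ratio is $\alpha$, then every ball of radius $r$ has at most $\binom{r+\lfloor\alpha\rfloor-1}{r}$ nodes. The case $r=1$ is the known outdegree bound, and directed tori attain equality. Consequently, $N$-node graphs of logarithmic diameter require $\alpha=\Omega(\log N)$, an order that is attained at degree three. Our main result is that expansion need not cost much more: we construct bounded-degree expanders with $\alpha\le\log N\,(\log\log N)^{C}$ for an absolute constant $C$.

## I. Introduction

In the dynamic Defender-Attacker Blotto (dDAB) game of Shishika, Guan, Dorothy and Kumar [1], two players move resources along a graph, and the Defender must never be outnumbered at any node. That paper shows that the Defender's resource must be at least the maximum outdegree times the Attacker's, and that this suffices on directed cycles with self-loops. Guan et al. [2] named the threshold the *critical resource ratio*, gave a set-based dynamic program for it, and showed that splitting does not help the Attacker. Path defense with limited sensing is studied in [3]. To our knowledge, the outdegree remains the only explicit lower bound that applies to every graph.

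With indivisible robots, the closest relative is the bodyguard game of Clarke, Dyer and Kellough [4]. There, grids need boundedly many guards, whereas a tree needs one for each leaf. This suggests that rapid branching is expensive. Yet short routes and the absence of bottlenecks are exactly what make a network good for redistributing robots. We determine, up to a power of $\log\log N$, the least ratio that such a network can have.

Several of our tools have precedents. Splitting a target set according to a first step is a standard device for Plünnecke graphs, and Petridis [5, Lemma 4.1] proves a binomial bound of the same form for addition graphs. Growth restrictions also follow from nonnegative curvature [6], [7], a local hypothesis that we do not make. Our lifts are replacement products [8] with random generators as in [9]. A pursuer that copies its opponent and catches up on one designated generator goes back to Frankl [10], and squads working in shifts appear in [11].

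We contribute: (i) a sharp volume bound that extends the outdegree bound to every radius (Theorem 1); (ii) a strategy that defends a lifted graph forever at a cost depending only on its base (Theorem 2); and (iii) expanders of degree at most nine whose ratio is within a factor $(\log\log N)^{O(1)}$ of the lower bound (Theorem 3). Section VI shows that (i) is tight.

## II. Problem Formulation

Let $G$ be a strongly connected directed graph on $N\ge2$ nodes, with a self-loop at every node. A walk may therefore *stay* in place. Write $B(v,r)=\{w:\operatorname{dist}(v,w)\le r\}$. A *geodesic* is a walk whose length equals the distance between its ends.

The allocations $\mathbf x_t,\mathbf y_t\ge0$ of the Defender and the Attacker have totals $X$ and $Y$. They evolve by
$$\mathbf x_{t+1}=K_t\mathbf x_t,\qquad \mathbf y_{t+1}=F_t\mathbf y_t,$$
where $K_t,F_t$ are column-stochastic and supported on the edges. The Defender chooses $K_t$ first, and both players remember the history. The Attacker wins if $[\mathbf y_t]_i>[\mathbf x_t]_i$ for some $i$ and $t$.

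**Definition 1.** The *critical resource ratio* $\alpha(G)$ is the infimum of the ratios $X/Y$ such that, for every $\mathbf y_0$, the Defender can choose $\mathbf x_0$ and then defend forever.

All graphs in Sections IV and V are undirected, meaning that each edge can be used in both directions. Their *degree* does not count self-loops. The *gap* $\mu(G)$ is the second smallest eigenvalue of the combinatorial Laplacian. A family with bounded degree and gap bounded away from zero is a family of *expanders*. We use three standard facts [12]–[14].

- **(F1)** There is $\mu_1>0$ such that, for every large even $n$, some cubic graph on $n$ nodes has gap at least $\mu_1$.
- **(F2)** Let a connected graph have $n>3$ nodes and maximum degree $d$. Its edge expansion $h=\min_{0<|W|\le n/2}|\partial W|/|W|$ satisfies $\mu/2\le h\le\sqrt{2d\mu}$, and its diameter is $O((d/h)\log n)$.
- **(F3)** The gap of a Cartesian product is the smaller of the gaps of its factors.

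**Problem 1.** How small can $\alpha(G)$ be if $G$ has small diameter, and how small if $G$ is an expander?

For upper bounds it is enough to face a single attacker robot walking along $v_0,v_1,\dots$. A *team* is a set of defender robots that move along edges. Their positions at time $t\ge1$ are determined by $v_0,\dots,v_{t-1}$, and their initial positions by $v_0$. The team *intercepts at time $t$* if, for every walk, some robot is at $v_t$ at time $t$. The following lemma is a form of the superposition principle of [2].

**Lemma 1.** If a team of $M$ robots intercepts at all times, then $\alpha(G)\le M$.

*Proof.* After seeing $\mathbf y_{s+1}$, the Defender picks any admissible $F_s$ with $\mathbf y_{s+1}=F_s\mathbf y_s$. Give the walk $v_0,\dots,v_t$ the weight
$$[\mathbf y_0]_{v_0}\prod_{s<t}[F_s]_{v_{s+1}v_s}.\tag{1}$$
The walks ending at $i$ have total weight $[\mathbf y_t]_i$, and the weight of a walk is the sum of the weights of its one-step extensions.

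Let $\mathbf x_0$ be the weighted sum of the team's initial configurations. Let $\mathbf x_{t+1}$ be the weighted sum of its configurations at time $t+1$, taken over the walks $v_0,\dots,v_t$. This is an admissible evolution with total $MY$. Each configuration at time $t+1$ occupies all of $B(v_t,1)$, so $\mathbf x_{t+1}\ge\mathbf y_{t+1}$ whatever the Attacker does. Likewise $\mathbf x_0\ge\mathbf y_0$. ∎

## III. Growth of Reachable Sets

### A. Independent Threats

A *threat* of a walk $v_0,v_1,\dots$ is a pair $(w,t)$ with $t\ge1$ and $w\in B(v_{t-1},1)$. Two threats $(w,t)$ and $(w',t')$ with $t\le t'$ are *independent* if $\operatorname{dist}(w,w')>t'-t$. No robot can answer both of them.

**Lemma 2.** Let $r\ge1$ and $m\ge0$ be integers, and let $Z\subseteq B(v,r)$ satisfy $|Z|>f(r,m):=\binom{r+m-1}{r}$. Then some walk from $v$ has $m+1$ pairwise independent threats $(w,t)$, each with $t\le r$ and $\operatorname{dist}(w,Z)\le r-t$.

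*Proof.* We use induction on $r+m$. If $r=1$, take the threats $(w,1)$ for $m+1$ nodes $w\in Z$. Otherwise choose $w\in B(v,1)$ such that $Z_1=Z\cap B(w,r-1)$ is nonempty. If $m=0$, the threat $(w,1)$ suffices.

Now let $m\ge1$. Since $f(r,m)=f(r-1,m)+f(r,m-1)$, one of two cases holds.

If $|Z_1|>f(r-1,m)$, step from $v$ to $w$ and apply the induction hypothesis to $Z_1\subseteq B(w,r-1)$.

If $|Z\setminus Z_1|>f(r,m-1)$, the hypothesis gives a walk from $v$ with $m$ independent threats $(w',t')$ satisfying $\operatorname{dist}(w',Z\setminus Z_1)\le r-t'$. Add the threat $(w,1)$. It is independent of the others, because $\operatorname{dist}(w,w')\le t'-1$ would put a node of $Z\setminus Z_1$ in $B(w,r-1)$. ∎

### B. Attacker Winning Scenario

**Theorem 1 (Volume Bound).** Let $r\ge1$ and $m\ge0$ be integers. If some ball satisfies $|B(v,r)|>\binom{r+m-1}{r}$ and $X<(m+1)Y$, then the Attacker wins from every initial state. Hence, for all $v$ and $r\ge1$,
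$$|B(v,r)|\le\binom{r+\lfloor\alpha(G)\rfloor-1}{r}.\tag{2}$$
If $G$ has diameter $D$, then
$$\alpha(G)\ge1+\frac{\ln N}{2\ln(1+2D/\ln N)}.\tag{3}$$

*Proof.* The Attacker gathers all its resource at $v$, and we restart the clock there. It then follows the walk given by Lemma 2. If $[\mathbf x_t]_w<Y$ at one of the $m+1$ threats $(w,t)$, it moves to $w$ and wins.

Suppose this never happens. Decompose the Defender's motion, as in (1), into walks of total weight $X$. Each threat is answered by weight at least $Y$, and no walk answers two threats. Thus $X\ge(m+1)Y$, a contradiction. Taking $m=\lfloor\alpha(G)\rfloor$ gives (2).

For (3), put $j=\lfloor\alpha(G)\rfloor-1$ and $\theta=\ln N/(\ln N+2D)$. By (2) and the binomial theorem,
$$N\le\binom{D+j}{j}\le(1-\theta)^{-D}\theta^{-j}\le\sqrt N\,(1+2D/\ln N)^j .$$
Taking logarithms gives (3). ∎

In particular, $\alpha(G)=\Omega(\log N)$ whenever $D=O(\log N)$. By (F2), this covers all expanders.

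**Remark 1.** The two-state condition (C2) of [1] cannot give such a bound. If $X\ge2d^+_{\max}Y$, where $d^+_{\max}$ is the maximum outdegree, one allocation lies in the required sets of both Attacker states, so (C2) fails. Theorem 1 also uses a route fixed in advance, but places many threats along it.

## IV. Strategies on Lifted Graphs

Let $H$ be a connected undirected graph on $n\ge2$ nodes. Assign a nonzero vector $g_p\in\mathbb Z_2^k$ to each node $p$. The *lift* $H^g$ has node set $\mathbb Z_2^k\times V(H)$. Each *sheet* $\{z\}\times V(H)$ is a copy of $H$, and $(z,p)$ is also joined to $(z+g_p,p)$. A move along this extra edge is a *$p$-flip*. Translations of $z$ are automorphisms of $H^g$.

### A. Expansion of a Lift

**Lemma 3.** If $1\le k\le n/16$, then some $g$ satisfies $\mu(H^g)\ge\min\{1/4,\ \mu(H)/9\}$.

*Proof.* Choose the $g_p$ independently and uniformly. For a nontrivial character $\chi$ of $\mathbb Z_2^k$, let $P_\chi=\{p:\chi(g_p)=-1\}$. By Hoeffding's inequality, $|P_\chi|<n/4$ has probability at most $e^{-n/8}$. Since $2^ke^{-n/8}<1$, we may fix $g$ with $|P_\chi|\ge n/4$ for all nontrivial $\chi$. Replacing zero vectors by nonzero ones preserves this property.

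The Laplacian of $H^g$ decomposes over characters. The trivial block is the Laplacian $\mathcal L$ of $H$. The block of $\chi$ has the quadratic form
$$\langle\phi,\mathcal L\phi\rangle+2\sum_{p\in P_\chi}\phi(p)^2 .$$
Write $\phi=c\mathbf 1+\phi_\perp$ with $\phi_\perp\perp\mathbf 1$. Then $nc^2/4\le2\sum_{P_\chi}\phi^2+2\|\phi_\perp\|^2$, and so
$$\|\phi\|^2\le8\sum_{P_\chi}\phi^2+9\|\phi_\perp\|^2\le8\sum_{P_\chi}\phi^2+\frac9{\mu(H)}\langle\phi,\mathcal L\phi\rangle .$$
The right side is at most $\max\{4,9/\mu(H)\}$ times the form. ∎

### B. Defender Winning Scenario

**Definition 2.** The *launch cost* $\kappa_T(H)$ is the least size of a team on $H$ that starts entirely at $v_0$ and intercepts at times $0,\dots,T$.

We always have $\kappa_T(H)\le n$: send one robot to each node along a shortest path.

**Theorem 2 (Lifted Graph).** If $H$ has $n$ nodes and diameter $D$, then every lift satisfies
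$$\alpha(H^g)\le n+n(4D+2)\,\kappa_{3D+1}(H).$$

*Proof.* Put $T=3D+1$ and $M=4D+2$. Let the attacker walk along $v_t=(z_t,p_t)$. Squads will intercept for $T$ steps after each flip, and a garrison will intercept at all other times. Lemma 1 then gives the bound.

*Squads.* For each $p\in V(H)$ and $r\in\{1,\dots,M\}$, take a squad of $\kappa_T(H)$ robots. Let $c_p(t)$ count the attacker's $p$-flips up to time $t$, and define the squad's itinerary by
$$u_t=\big(z_t+(c_p(t)+r)g_p,\ p_t\big).$$
This is a walk. It stays when the attacker makes a $p$-flip, and otherwise copies the attacker's step. Call the squad *ready* at time $t$ if it is at $u_{t-1}$. It starts at $u_0$ and remains ready by following $u$ one step behind.

The squad is *launched* whenever the attacker makes a $p$-flip at a time $s$ with $c_p(s)\equiv r\pmod M$. Since $M$ is even, $u_{s-1}=u_s=v_s$. A ready squad is therefore at $v_s$ at time $s$.

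For the next $T$ steps, it plays the launch strategy in the sheet $z_s$ against the walk $p_s,p_{s+1},\dots$. It intercepts throughout this period as long as the attacker remains in that sheet. The squad then regroups at $u_s$ by time $t_0=s+T+D$. From there it retraces $u$, omitting all stays, and makes one move per time step whenever an observed move is pending.

We check that it is ready for its next launch. For $t\ge t_0$, let $\beta_t$ count the moves of $u_s,\dots,u_{t-1}$ that are still pending at time $t$. Let $\sigma_t$ count the stays in that same walk. Then $\beta_{t_0}=T+D-1-\sigma_{t_0}$. A further move of $u$ leaves $\beta$ unchanged, and a further stay lowers it by one unless it is zero. Hence
$$\beta_t=\max\{0,\ T+D-1-\sigma_t\}.$$
The next launch occurs at a time $s^*\ge s+M>t_0$, after $M-1=T+D$ intervening $p$-flips. Thus $\sigma_{s^*}\ge T+D$ and $\beta_{s^*}=0$, as required. So every flip launches a ready squad.

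*Garrison.* Set $v_t=v_0$ for $t<0$. Divide time into maximal intervals $[a,b]$ on which $z_t$ is constant, allowing infinite ends. For each $p\in V(H)$, define a walk $w$ as follows.

- If $b-a<2D$, then $w_t=v_t$ on $[a,b]$.
- Otherwise $w_t=(z_t,p)$ on $[a+D,b-D]$. The first $D$ steps lead there from $v_a$, and the last $D$ steps lead from there to $v_b$, along fixed shortest paths padded with stays.

The node $w_t$ is determined by the attacker's walk up to time $t+2D$. A robot can therefore occupy $w_{t-2D-1}$ at each time $t$. If $a+T\le t\le b$, then $t-2D-1\in[a+D,b-D]$, and this robot is at $(z_t,p)$. The $n$ garrison robots thus fill the attacker's sheet at these times. The times in $[a,b]$ before $a+T$ are covered by the squad launched at time $a$. ∎

The bound does not depend on the number of sheets, which Lemma 3 allows to be exponential in $n$. It remains to find an expander whose launch cost is polylogarithmic in its size.

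## V. An Expander with Small Launch Cost

The base graph will have a small *core* in which moves commute, so that a robot can make one of the attacker's moves in advance. Deep trees and slow links supply expansion without creating shortcuts between core nodes.

### A. Construction

Let $k$ be large. Let $\rho\ge10$ be the least integer with $2^\rho\ge16k$, and put $\lambda=8\rho+1$. Take a cubic graph $Q$ on $2^\rho$ nodes from (F1). Let $S$ be its lift by $\mathbb Z_2^k$ from Lemma 3, which is a $4$-regular expander.

Let $\Gamma$ be the set of $b\ne0$ such that $S$ has a walk of at most $\rho$ steps from some $(0,p)$ to some $(b,p')$. Then $1\le|\Gamma|\le2^\rho5^\rho\le2^{4\rho}$. Put $I=\{0,1\}^{4\rho}$. Fix a surjection $i\mapsto\gamma_i$ from $I$ to $\Gamma$, and a map $i\mapsto p_i$ from $I$ to $V(Q)$ with equal fibers.

The graph $H_k$ is built in three steps.

1. For each $b\in\mathbb Z_2^k$ and $i\in I$, take a complete binary tree $\mathcal T(b,i)$ of depth $4\rho+2\lambda$. Identify the roots of $\mathcal T(b,i)$ and $\mathcal T(b+\gamma_i,i)$. The resulting node is the *terminal* $\langle b,i\rangle=\langle b+\gamma_i,i\rangle$.
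2. In each tree, index the nodes at depth $4\rho$ by $I$. For $i\ne j$, join node $j$ of $\mathcal T(b,i)$ to node $i$ of $\mathcal T(b,j)$ by a *cross edge*.
3. Give the nodes of $\mathcal T(b,i)$ at depth at least $4\rho$ the *label* $(b,p_i)\in V(S)$. Each label is carried by $2^{23\rho+2}$ leaves. Index these by the nodes of a cubic graph $U$ from (F1), so that the set of all leaves is $V(S)\times V(U)$. Add the edges of the Cartesian product $S\,\square\,U$, replacing each edge in the $S$ direction by a *slow link*, a path of $18$ edges.

*Cell* $b$ consists of the nodes of depth at most $4\rho$ in the trees $\mathcal T(b,i)$, $i\in I$. The *core* is the union of the cells. Each terminal lies in two cells, and every other core node lies in one.

**Lemma 4.** The graph $H_k$ has $\Theta(2^kk^{24})$ nodes and maximum degree $8$. Its gap is bounded below by a positive absolute constant.

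*Proof.* There are $2^{k+24\rho+2}$ leaves, and they form a constant fraction of all nodes. Leaves have degree $1+3+4$, and all other nodes have degree at most $4$.

By (F2) and (F3), $S\,\square\,U$ has edge expansion at least an absolute constant $h_0>0$. Let $W$ be any node set. After complementing, assume that it contains at most half of the leaves. Split it into leaves $W_1$, other tree nodes $W_2$, and interior nodes of slow links $W_3$. Then
$$h_0|W_1|\le|\partial W|,\qquad 2|W_2|\le|W_1|+|W_2|+|\partial W|,\qquad |W_3|\le17\big(4|W_1|+|\partial W|\big).$$
The first inequality is the expansion of $S\,\square\,U$. The second counts the children of $W_2$. The third holds because a slow link meeting $W_3$ either has an end in $W_1$ or contains an edge of $\partial W$. Hence $|W|=O(|\partial W|)$, and (F2) applies. ∎

### B. Geodesics

A core path between distinct terminals must descend one tree, use a cross edge, and climb another tree. Its length is therefore at least $\lambda$. Two distinct terminals of the same cell are joined by a core path of length exactly $\lambda$.

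If $b+b'$ is a sum of $J$ elements of $\Gamma$, then any node of cell $b$ is joined to any node of cell $b'$ by a core path of length at most
$$4\rho+(J+1)\lambda+4\rho<(J+2)\lambda.\tag{4}$$
Suppose that $(b,p)$ and $(b',p')$ are joined by a walk of $j$ steps in $S$. Cutting it into pieces of at most $\rho$ steps shows that we may take $J\le j/\rho+1$. Since $\lambda\le9\rho$, the core path then has length less than
$$9j+3\lambda.\tag{5}$$

**Lemma 5.** Put $L=31\lambda$. In $H_k$:

(a) every geodesic with both ends in the core stays in the core;

(b) every geodesic of $L$ steps contains a terminal.

*Proof.* (a) Otherwise, some subpath joins two distinct nodes of depth $4\rho$ and has a nonempty interior outside the core. It must descend to the leaves and climb back. If it traverses $j$ slow links, its length is at least $4\lambda+18j$. Its label changes only across slow links, each time along an edge of $S$. So (5) gives a shorter path, a contradiction.

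(b) Consider first a geodesic that avoids the core. Unless it lies inside one slow link, deleting at most $17$ steps from each end leaves a path between tree nodes. Let this path have length $\ell$ and traverse $j\le\ell/18$ slow links. Both ends are within $2\lambda$ of their ancestors at depth $4\rho$, so (5) gives
$$\ell\le4\lambda+9j+3\lambda\le7\lambda+\ell/2.$$
Every geodesic avoiding the core thus has at most $14\lambda+34$ steps.

Now take any geodesic without a terminal. By (a), its core nodes are consecutive. They lie in one cell, so by (4) they span fewer than $2\lambda$ steps. The total length is at most $2(14\lambda+35)+2\lambda$, which is less than $31\lambda$ because $\lambda\ge81$. ∎

### C. Launch Strategy

**Lemma 6.** For every $T$,
$$\kappa_T(H_k)\le(T+1)^5\,2^{4\rho}\,9^{10L}=(T+1)^5k^{O(1)}.$$

*Proof.* We use one robot for each possible *hint*. A hint consists of five integers $t,s,s',\tau_0,m\in[0,T]$, an index $i^*\in I$, and two strings. The first string lists the attacker's steps from time $s$ to time $\min\{t,s+8L\}$. The second lists its last $2L$ steps before time $t$. A step is recorded as one of at most nine outgoing edges, so a string can be decoded once its starting node has been seen. The number of hints is within the stated bound.

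Each robot follows the procedure below, and stays in place if its instructions become impossible. Fix a walk and a time $t\le T$. We exhibit a hint whose robot is at $v_t$ at time $t$.

*Using the last detour.* Let $s'\le t$ be the latest time at which a non-geodesic subwalk $v_s,\dots,v_{s'}$ of at most $2L$ steps ends. If there is none, set $s=s'=0$. Every subwalk of $v_{s'},\dots,v_t$ with at most $2L$ steps is then a geodesic.

If $s'>0$, the robot follows one step behind the attacker and reaches $v_s$ at time $s+1$. It reads $v_{s'}$ from the first string. Since $\operatorname{dist}(v_s,v_{s'})\le s'-s-1$, it can be at $v_{s'}$ at time $s'$. If $s'=0$, it is there already. The first string now lets it move together with the attacker. This settles the case $t\le s+8L$.

*The remaining route.* Suppose $t>s+8L$. Let $\tau_0<\dots<\tau_m$ be the times in $[s',t]$ at which the attacker is at a terminal, and put $a_j=v_{\tau_j}$. Lemma 5(b) gives
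$$\tau_0\le s'+L,\qquad \tau_m\ge t-L,\qquad \tau_j-\tau_{j-1}\le L+1.$$
In particular, $m\ge2$. The segment from $a_{j-1}$ to $a_j$ is a geodesic with no interior terminal. By Lemma 5(a), it lies in one cell $b_j$, so it has length $\lambda$. Hence $\tau_j=\tau_0+j\lambda$.

Moreover, $b_j\ne b_{j+1}$. Otherwise $a_{j-1}$ and $a_{j+1}$ would be within distance $\lambda$, although they are joined by a geodesic of $2\lambda$ steps. We may therefore write
$$a_j=\langle b_j,i_j\rangle,\qquad b_{j+1}=b_j+\gamma_{i_j}\qquad(1\le j\le m-1).$$

*Making the last crossing first.* Take $i^*=i_{m-1}$ and $\gamma=\gamma_{i^*}$. Define the terminals
$$a'_0=a_0,\qquad a'_1=\langle b_1,i^*\rangle,\qquad a'_{j+1}=\langle b_j+\gamma,i_j\rangle\ \ (1\le j\le m-2),\qquad a'_m=a_m.$$
Both $a'_0$ and $a'_1$ lie in cell $b_1$. For $1\le j\le m-1$, both $a'_j$ and $a'_{j+1}$ lie in cell $b_j+\gamma$. For $j=m-1$ this uses $b_{m-1}+\gamma=b_m$. The robot can thus travel from $a'_j$ to $a'_{j+1}$ between times $\tau_j$ and $\tau_{j+1}$, provided that it knows $a'_{j+1}$ at time $\tau_j$.

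It does know each of them in time:

- The first string determines $b_1$, and hence $a'_1$, because $\tau_1\le s+3L+\lambda$.
- For $1\le j\le m-2$, the terminal $a'_{j+1}$ is the translate by $\gamma$ of the node $a_j$ just observed.
- The second string determines $a_m$ by time $\tau_{m-1}$, because $t-2L\le\tau_{m-1}$.

The robot therefore meets the attacker at $a_m$ at time $\tau_m$. It then follows the second string to $v_t$. ∎

### D. The Critical Resource Ratio

**Theorem 3 (Defensible Expanders).** There are absolute constants $\mu_0,c,C>0$ with the following properties.

(a) For every large $N_0$, there is an undirected graph $G$ with $N\in(N_0/2,N_0]$ nodes, degree at most $9$ and gap at least $\mu_0$ such that
$$\alpha(G)\le\log N\,(\log\log N)^C.$$

(b) Every undirected $N$-node graph with degree at most $9$ and gap at least $\mu_0$ has $\alpha(G)\ge c\log N$.

*Proof.* Choose the least admissible $k$ for which $H=H_k$ has $n\ge16\log_2N_0$ nodes. By Lemma 4, $n=\Theta(\log N_0)$ and $k=O(\log\log N_0)$.

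Put $k'=\lfloor\log_2(N_0/n)\rfloor$, so that $1\le k'\le n/16$. Let $G$ be the lift of $H$ by $\mathbb Z_2^{k'}$ from Lemma 3. It has $N=n2^{k'}\in(N_0/2,N_0]$ nodes and degree at most $9$. Its gap is at least an absolute constant $\mu_0$.

By (F2), $H$ has diameter $D=O(k)$. Theorem 2 and Lemma 6 give
$$\alpha(G)\le n+n(4D+2)\,\kappa_{3D+1}(H)\le n\,k^{O(1)},$$
which proves (a). Part (b) follows from (3) and (F2). ∎

**Remark 2.** The upper bound also holds for indivisible robots, by assigning one team to each attacker robot. We have not optimized the exponent. The proof allows $C=8000$, so the statement is an asymptotic one.

## VI. Illustrative Examples

### A. Directed Tori

Let $q\ge2$, and let $G$ have node set $\mathbb Z_q^m$ and edges $v\to v+s$ for $s\in\{0,e_1,\dots,e_m\}$. One robot for each $s$ can occupy $v_{t-1}+s$ at time $t$ by repeating the attacker's previous step. Together with the outdegree bound, this gives $\alpha(G)=m+1$. The case $m=1$ is the cycle of [1].

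For $r<q$ we have $|B(v,r)|=\binom{r+m}{r}$. Hence (2) is attained for every radius and every integer ratio at least two. The right side of (3) is at least $1+m/6$ on these graphs, so (3) is also tight up to a constant factor.

### B. Logarithmic Diameter at Degree Three

The cube-connected cycles [15] are the lift of the undirected cycle $\mathbb Z_n$, $n\ge3$, with $g_p=e_p\in\mathbb Z_2^n$. They have $N=n2^n$ nodes, degree $3$ and diameter at most $3n$.

When the attacker is at $(z,p)$, the Defender responds with the following formation:

- one robot at each of $(z,p)$, $(z,p+1)$ and $(z,p-1)$;
- two robots at $(z+e_j,p)$ for every $j$.

This formation covers every possible next position of the attacker. If the attacker stays or moves along the cycle, all robots copy it. If it flips to $(z+e_p,p)$, the robots at $(z,p)$ and at $(z+e_j,p)$, $j\ne p$, also flip. The two robots at $(z+e_p,p)$ move to $(z+e_p,p\pm1)$, and the two at $(z,p\pm1)$ move to $(z,p)$. In each case the formation is restored.

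Hence $\alpha\le2n+3$. With (3), the least ratio among degree-three graphs of logarithmic diameter has order exactly $\log N$.

### C. A Simpler Expander

Take any cubic $H$ from (F1) on $16k$ nodes, and lift it by $\mathbb Z_2^k$ using Lemma 3. Theorem 2 and the trivial bound $\kappa_T(H)\le n$ give $4$-regular expanders with $\alpha=O(\log^2N\,\log\log N)$. The large exponent of Remark 2 does not arise here.

## VII. Conclusion

For graphs with a self-loop at every node, the outdegree bound is the radius-one case of a sharp restriction on the volume of balls. This restriction forces a logarithmic resource ratio at logarithmic diameter, and that order is attained at degree three. On suitably designed bounded-degree expanders, the ratio exceeds it by at most a power of $\log\log N$.

*Future work.* We do not know whether some family of bounded-degree expanders has $\alpha=O(\log N)$. It would also be interesting to know whether (3) remains tight at larger diameters when the degree is bounded, since the tori of Section VI have outdegree equal to their ratio.

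## References

[1] D. Shishika, Y. Guan, M. Dorothy, and V. Kumar, "Dynamic defender-attacker Blotto game," *American Control Conference*, 2022; arXiv:2112.09890.

[2] Y. Guan, D. Shishika, J. R. Marden, M. Dorothy, P. Tsiotras, and V. Kumar, "Dynamic adversarial resource allocation: the dDAB game," arXiv:2304.02172.

[3] A. K. Chen, B. L. Ferguson, D. Shishika, M. Dorothy, J. R. Marden, G. J. Pappas, and V. Kumar, "Path defense in dynamic defender-attacker Blotto games (dDAB) with limited information," arXiv:2204.04176.

[4] N. E. Clarke, D. Dyer, and W. Kellough, "Eternally surrounding a robber," arXiv:2408.10452.

[5] G. Petridis, "Upper bounds on the cardinality of higher sumsets," arXiv:1101.5001.

[6] J. Salez, "Sparse expanders have negative curvature," *Geom. Funct. Anal.*, vol. 32, 2022.

[7] S. Bai, H. Cheng, and B. Hua, "Bounded-degree graphs with nonnegative Ollivier-Ricci curvature have polynomial volume growth," arXiv:2612.08697.

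[8] O. Reingold, S. Vadhan, and A. Wigderson, "Entropy waves, the zig-zag graph product, and new constant-degree expanders," *Ann. of Math.*, vol. 155, 2002.

[9] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures Algorithms*, vol. 5, 1994.

[10] P. Frankl, "On a pursuit game on Cayley graphs," *Combinatorica*, vol. 7, 1987.

[11] P. Bose, L. Esperet, J. Hodor, G. Joret, P. Micek, and C. Rambaud, "Cops and robber in graphs with bounded vertex cover number," arXiv:2602.07435.

[12] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combin.*, vol. 9, 1988.

[13] B. Mohar, "Isoperimetric numbers of graphs," *J. Combin. Theory Ser. B*, vol. 47, 1989.

[14] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Math. J.*, vol. 23, 1973.

[15] F. P. Preparata and J. Vuillemin, "The cube-connected cycles: a versatile network for parallel computation," *Commun. ACM*, vol. 24, 1981.
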